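# Innovation Pursuit Without Distributional Assumptions: Polynomial-Time Recovery of Noiseless Irreducible Clusters up to Overlap $d^{2/3}$

Claude

*Autonomous unpublished manuscript*

**Abstract**—Noiseless data drawn from independent subspaces can be clustered efficiently however the points are spread within the subspaces. For intersecting subspaces, the guarantees of Innovation Pursuit (iPursuit) and related methods require random or well-spread points. This paper removes that requirement over a wide range of intersections. We keep only the two structural hypotheses of iPursuit: no subspace lies in the sum of the others, and no cluster is covered by two proper subspaces of its span. Suppose the data is noiseless and rational, and each subspace meets the sum of the others in at most $d^{2/3}$ dimensions, where $d$ is its own dimension. We show that a randomized algorithm then recovers all the subspaces exactly in polynomial time. The number of subspaces, their angles, the cluster sizes and the positions of the points are otherwise arbitrary. With no restriction on the dimensions, the algorithm runs in time $(y+2)^{O(y+1)}$ times a fixed polynomial, where $y$ is the largest overlap. We also prove that methods which only query the ranks of subsets of the data need $\exp(\Omega(y^2/d))$ queries. The proposed method passes this square-root barrier by using reweighted directions of innovation to order the data.

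**Index Terms**—Subspace Clustering, Innovation Pursuit, Worst-Case Analysis, Matroid Connectivity, Submodular Optimization.

## I. Introduction

High-dimensional data generated by several sources is often modeled by a union of low-dimensional subspaces. Subspace clustering is the task of recovering these subspaces from unlabeled points. Two features govern its difficulty: how much the subspaces intersect, and how the points are distributed inside them.

For independent subspaces the distribution plays no role, since linear algebra separates the clusters [2]. Innovation pursuit, introduced by Rahmani and Atia [1], was designed for intersecting subspaces. It looks for a direction orthogonal to every cluster but one. Two structural hypotheses ensure that such a direction exists and that it identifies a subspace. To show that a linear program finds the direction, [1] also needs the points to be well spread and the constraint vector to be well aligned.

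This paper asks whether the structural hypotheses alone allow efficient recovery. We show that they do when the overlap of each subspace with the others is at most the two-thirds power of its dimension.

### A. Related work

Factorization [2], sparse subspace clustering [3] and low-rank representation [4] have distribution-free guarantees for independent subspaces. For intersecting subspaces, the analysis in [5] involves the inradius of the data, and those in [1], [6], [7] involve permeance statistics. The results of [6] allow intersections proportional to the dimension for well-spread data. Such conditions fail when the points concentrate near lower-dimensional sets. Gaussian data on arbitrary subspaces can be clustered in polynomial time when the smallest mixing weight is bounded below [8].

The algebraic method of [9] allows intersections, but its cost grows exponentially with the number of subspaces. Under a general position condition, Hardt and Moitra [10] recover a $d$-dimensional subspace of $\mathbb R^r$ that holds more than a fraction $d/r$ of the points. Two intersecting clusters of equal size and dimension fall below this fraction.

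The closest distribution-free results come from matroid theory. A separation of order $y$ can be found by solving $n^{O(y)}$ matroid intersection problems on $n$ points [11], [12], which is polynomial only for constant $y$. Svitkina and Fleischer [13] combine random sampling with submodular minimization to approximate cut problems within square-root factors, and prove matching query lower bounds. Our use of random constraint sets and our lower bound follow their approach.

We borrow three further tools: Forster's scaling of a point set [14], orderings of low crossing number obtained from spanning trees [15], and the quadratic embedding used in [9].

### B. Contributions

The algorithmic results concern noiseless rational data that satisfies the two structural hypotheses of [1], stated in Data Model 1 below. Let the $k$-th subspace have dimension $r_k$ and meet the sum of the others in $y_k$ dimensions.

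First, we recover all the subspaces in randomized polynomial time whenever $y_k=O(r_k^{2/3})$ for every $k$ (Theorem 5). To the best of our knowledge, no earlier polynomial-time guarantee allowed growing overlaps for arbitrary data in this model.

Second, for arbitrary dimensions the problem is fixed-parameter tractable in the largest overlap (Theorem 6). The dependence on the number of subspaces is polynomial.

Third, we determine the power of methods that only query ranks of subsets of the data. For clusters of dimension $d$ and polynomially many points, they handle overlaps up to order $\sqrt{d\log d}$ and no more (Theorem 7). The exponent $2/3$ therefore requires information beyond linear dependence, which we obtain from a least-squares innovation search.

### C. Notation and definitions

The data matrix $\mathbf D\in\mathbb Q^{M_1\times M_2}$ has non-zero columns $\mathbf d_i$, indexed by $E=[M_2]=\{1,\dots,M_2\}$. We identify an index with its point. For $Z\subseteq E$, we write $\langle Z\rangle$ for the span of its points, $\operatorname{rk}(Z)$ for the dimension of that span, and $Z^c=E\setminus Z$. Put $\mathcal D=\langle E\rangle$ and $r=\dim\mathcal D$. A *basis* is a subset of $E$ whose points form a basis of $\mathcal D$.

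**Definition 1.** The *overlap* of $Z\subseteq E$ is
$$
\lambda(Z)=\dim\big(\langle Z\rangle\cap\langle Z^c\rangle\big)=\operatorname{rk}(Z)+\operatorname{rk}(Z^c)-r .
$$

Since rank is submodular, so is the overlap:
$$
\lambda(Z\cup W)+\lambda(Z\cap W)\le\lambda(Z)+\lambda(W).\tag{1}
$$

## II. Proposed Approach

We first show that it suffices to find, for each pair of clusters, a subspace containing exactly one of them. We then introduce a submodular program that produces such subspaces, and explain how to choose its constraints. The proofs are in the appendix.

**Data Model 1.** The set $E$ is partitioned into unknown clusters $E_1,\dots,E_N$ with spans $\mathcal S_k=\langle E_k\rangle$. For every $k$:

1. *(Innovation)* $\mathcal S_k$ is not contained in $\sum_{l\ne k}\mathcal S_l$.
2. *(Irreducibility)* $E_k$ is not contained in the union of two proper subspaces of $\mathcal S_k$.

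We write $r_k=\dim\mathcal S_k$ and
$$
y_k=\lambda(E_k)=\dim\Big(\mathcal S_k\cap\sum_{l\ne k}\mathcal S_l\Big).
$$

The innovation subspace of $\mathcal S_k$ has dimension $r_k-y_k\ge1$. Irreducibility restates condition (ii) of [1, Lemma 1], which forbids a cluster from splitting into sub-clusters with relative innovation. In matroid theory such point sets are called round [16]. The condition holds, for example, if $E_k$ includes $2r_k-1$ points in general position. It sets no lower bound on how well the points are spread.

A basis has at most $r_k$ points in $E_k$ and at most $\operatorname{rk}(E_k^c)=r-r_k+y_k$ points outside it. Hence every basis $B$ satisfies
$$
r_k-y_k\le |B\cap E_k|\le r_k .\tag{2}
$$

### A. Innovation pursuit: Insight

In [1], a subspace is identified as the span of the points that are not orthogonal to a direction of innovation. The same operation is informative for any subspace $\mathcal F$. Define
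$$
\rho(\mathcal F)=\operatorname{span}\{\mathbf d_i:\mathbf d_i\notin\mathcal F\},
$$
and write $\mathcal S_K=\sum_{k\in K}\mathcal S_k$ for $K\subseteq[N]$.

**Lemma 1.** *Under Data Model 1, $\rho(\mathcal F)=\mathcal S_K$ with $K=\{k:\mathcal S_k\not\subseteq\mathcal F\}$. Moreover, for all $K,L\subseteq[N]$,*
$$
\rho(\mathcal S_K)=\mathcal S_{[N]\setminus K},\qquad
\rho\big(\rho(\mathcal S_K)+\rho(\mathcal S_L)\big)=\mathcal S_{K\cap L}.\tag{3}
$$

Thus $\rho$ always returns a sum of true subspaces. The $\mathcal S_k$ are its minimal non-zero values, so the data determines them uniquely.

We say that $\mathcal F$ *separates* $k$ and $l$ if it contains exactly one of $\mathcal S_k$ and $\mathcal S_l$. By (3), we can compute all the subspaces once every pair has been separated. A poor choice of $\mathcal F$ causes no error.

### B. Submodular relaxation

The linear program of [1] measures the points that escape a hyperplane by an $\ell_1$-norm, which depends on their distribution. We measure both sides of a split by rank. For disjoint constraint sets $X,Y\subseteq E$, consider
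$$
(\mathrm{RP})\qquad \min_{Z\subseteq E}\ \lambda(Z)\quad\text{s.t.}\quad X\subseteq Z,\quad Y\subseteq Z^c .
$$
This is a submodular minimization problem, so it can be solved in polynomial time [17].

**Lemma 2.** *Assume Data Model 1, and let $Z$ be any optimal point of* (RP).

1. *If $\operatorname{rk}(X\cap E_k)-\operatorname{rk}(Y\cap E_k)>y_k$, then $\mathcal S_k\subseteq\langle Z\rangle$.*
2. *If $\operatorname{rk}(Y\cap E_k)-\operatorname{rk}(X\cap E_k)>y_k$, then $\mathcal S_k\not\subseteq\langle Z\rangle$.*

Each condition involves a single cluster. Separating a given pair therefore requires no control over the constraints in the other $N-2$ clusters.

### C. How to choose the constraint sets?

Suppose the points of a basis are sent to $X$ or $Y$ by independent fair coins. A cluster of dimension $d$ then receives an imbalance of order $\sqrt d$, so Lemma 2 handles overlaps of that order.

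To do better, we order the basis so that a cluster with overlap $y$ occupies only about $y$ intervals. We then toss one coin for each block of about $d/y$ consecutive points. The imbalance grows to about $d/\sqrt y$, which exceeds $y$ when $y<d^{2/3}$.

The order is built from links between points that are likely to share a cluster. Given vectors $\mathbf v_j$ spanning $\mathbb R^q$ and weights $w_j>0$, consider the least-squares innovation search
$$
\min_{\mathbf c}\ \sum_j w_j(\mathbf c^T\mathbf v_j)^2\quad\text{s.t.}\quad \mathbf c^T\mathbf v_i=1 .\tag{4}
$$
The unweighted version is studied in [7]. Let $\mathbf G=\sum_jw_j\mathbf v_j\mathbf v_j^T$. The optimal direction is proportional to $\mathbf G^{-1}\mathbf v_i$, and the $j$-th term of its cost is proportional to $H_{ij}^2$, where
$$
H_{ij}=\sqrt{w_iw_j}\;\mathbf v_i^T\mathbf G^{-1}\mathbf v_j .\tag{5}
$$
The matrix $\mathbf H$ is an orthogonal projection, so $\sum_{j\ne i}H_{ij}^2=H_{ii}-H_{ii}^2$. Algorithm 1 chooses the vectors and the weights so that this quantity is bounded below.

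---

**Algorithm 1** Ordering a basis $B$ in $t$ rounds

**Initialization.** Set $I=B$. The points of $I$ are called representatives.

**Repeat $t$ times:**

1. **Splitting.** Divide $I$ into $I_1$ and $I_2$ by independent fair coins.
2. **Exchange.** Find a largest $J\subseteq E$ that is linearly independent both modulo $\langle B\setminus I_1\rangle$ and modulo $\langle B\setminus I_2\rangle$. If $J$ is empty, end the round. For $a=1,2$, complete $(B\setminus I_a)\cup J$ to a basis with points of $I_a$, and let $C_a$ be the unused points of $I_a$. Put $C=C_1\cup C_2$ and $Q=(B\setminus C)\cup J$.
3. **Reweighting.** For $i\in C$, let $\mathbf v_i$ be the image of $\mathbf d_i$ in $\mathcal D/\langle Q\rangle$, written in the basis $C_1$. Start with all $w_i=1$. While some $H_{ii}$ lies outside $[1/4,3/4]$, double that $w_i$ if $H_{ii}<1/4$ or halve it if $H_{ii}>3/4$, and recompute (5).
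4. **Linking.** Link each $i\in C$ to one $j\in C\setminus\{i\}$, chosen with probability $H_{ij}^2/(H_{ii}-H_{ii}^2)$.
5. **Merging.** The new links form a graph on $I$. Keep one representative from each of its connected components.

**Output.** Take a spanning forest of the graph formed on $B$ by all the links, rooted at the remaining representatives. List $B$ in depth-first preorder, one tree after another.

---

A link *crosses* $E_k$ if exactly one of its ends is in $E_k$.

**Lemma 3.** *Under Data Model 1, each round of Algorithm 1 is well defined and takes polynomial time. For every choice of $I_1,I_2$ and every $k$:*

1. *$|C\cap E_k|\ge\min\{|I_1\cap E_k|,\,|I_2\cap E_k|\}$.*
2. *The expected number of new links crossing $E_k$ is at most $8y_k/3$.*

Neither bound involves the conditioning of the data. A *run* of $E_k$ is a maximal interval of the output order that consists of points of $E_k$.

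**Lemma 4.** *Under Data Model 1, the expected number of runs of $E_k$ after $t$ rounds is at most*
$$
(7/8)^t\,r_k+(3t+24)\max\{y_k,1\}.
$$

### D. Clustering multiple subspaces: Performance guarantees

Algorithm 2 is the complete method. Its main step is trial (b). The other trials deal with small dimensions and small overlaps.

---

**Algorithm 2** Distribution-free innovation pursuit

**Initialization.** Set $\mathscr L=\{\mathcal D\}$. Choose a basis $B$, and a maximal set $T\subseteq E$ such that the matrices $\mathbf d_i\mathbf d_i^T$, $i\in T$, are linearly independent.

**Repeat:**

1. **Trial.** Perform one of the following, chosen uniformly at random.
   - **(a)** Draw $j$ uniformly from $[r]$. Let $\mathcal F$ be the span of $j$ points drawn independently and uniformly from $E$.
   - **(b)** Draw $s$ uniformly from $\{100,\dots,r+100\}$. Put $\Lambda=\lceil\log_2s\rceil$ and $h=\lceil s/(200\Lambda)\rceil$. Order $B$ by Algorithm 1 with $t=6\Lambda$, and cut the order into consecutive blocks of length $h$ (the last may be shorter). Independently send each block to $X$ with probability $1/2+4/s$, and otherwise to $Y$.
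   - **(c)** Send each point of $B$ to $X$ or $Y$ by an independent fair coin.
   - **(d)** Draw $s$ uniformly from $\{2,\dots,r+2\}$. Draw independent sets $X',X'',Y'$, each containing every point of $T$ independently with probability $1/s$. Put $X=X'\cup X''$ and $Y=Y'\setminus X$.

   In (b)–(d), solve (RP) and set $\mathcal F=\langle Z\rangle$.

2. **Refinement.** Compute $\mathcal S_K=\rho(\mathcal F)$. Using (3), replace each $\mathcal S_L\in\mathscr L$ by $\mathcal S_{L\cap K}$ and $\mathcal S_{L\setminus K}$, discarding zero subspaces.

**Output.** The list $\mathscr L$.

---

The refinement step operates on subspaces and does not need to know the index sets $K$ and $L$. The following theorem is our main result.

**Theorem 5.** *There is an absolute constant $A$ with the following property. Suppose $\mathbf D$ follows Data Model 1, let $0<\delta\le1/2$, and put*
$$
\kappa=\max\Big\{1,\ \max_k\frac{y_k^3}{r_k^2}\Big\}.
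$$
*After at least $M_2^{A\kappa}\ln(1/\delta)$ trials, Algorithm 2 returns exactly $\{\mathcal S_1,\dots,\mathcal S_N\}$ with probability at least $1-\delta$. Each trial takes time polynomial in the bit length of $\mathbf D$. In particular, the running time is polynomial if $y_k\le r_k^{2/3}$ for all $k$.*

The next guarantee is useful even when the innovation subspaces are one-dimensional.

**Theorem 6.** *Suppose $\mathbf D$ follows Data Model 1, and let $y=\max_ky_k$. The conclusion of Theorem 5 also holds after at least $(y+2)^{A(y+1)}M_2^A\ln(1/\delta)$ trials, for an absolute constant $A$.*

We note three features of these results.

*1. The distribution of the data does not limit the admissible overlap.* The permeance statistics may be arbitrarily small, points may be repeated, and the clusters may have very different sizes. The conditioning of the data affects only the cost of a trial.

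*2. A true subspace is never split.* At all times, $\mathscr L$ consists of the sums of the true subspaces over a partition of $[N]$. If $N$ is known, the algorithm can stop when $|\mathscr L|=N$, and its answer is then certainly correct.

*3. The output is the clustering itself.* No graph partitioning step follows. Each point is assigned to a recovered subspace that contains it. The label is correct unless the point lies in several true subspaces, in which case membership alone cannot decide it.

### E. Complexity analysis

A trial solves (RP) at most once and performs $O(\log(r+1))$ rounds of Algorithm 1. The exchange step is a matroid intersection problem [11], and the length of the reweighting loop is bounded in the proof of Lemma 3.

Only $H_{ii}$ and $H_{ij}^2$ are used, and both are rational. Every subspace in $\mathscr L$ is spanned by data points, so bit lengths do not grow from one trial to the next. Finally, $|\mathscr L|\le N\le r\le M_2$. A trial therefore takes polynomial time.

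## III. Methods That Only Use Ranks

A *rank method* accesses the data only by querying $\operatorname{rk}(Z)$ for subsets $Z\subseteq E$. It may be adaptive and randomized. Examples include noiseless random sample consensus and general matroid algorithms.

**Theorem 7.**

1. *Let $1\le y<d$. There is a family of inputs following Data Model 1, with $N=2$, $r_1=r_2=d$, $y_1=y_2=y$, $M_2=4d$ and $O(d)$-bit integer entries, with the following property. Any rank method that finds the two clusters with probability at least $1/2$ on every input of the family needs at least $\frac15\exp(y^2/(8d))$ queries in the worst case.*
2. *Suppose $\mathbf D$ follows Data Model 1 with $y_k\le y$ and $r_k\ge d\ge2y+2$ for all $k$. Then a rank method finds the subspaces with probability at least $1/2$ using $M_2^{O(1)}\exp(O(y^2/d))$ queries.*

For $y=\lfloor d^{2/3}\rfloor$, rank methods need $\exp(\Omega(d^{1/3}))$ queries on this family, whereas Algorithm 2 solves it in polynomial time.

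## IV. Limitations

The results are for exact data, and we claim no stability to noise or outliers. The constant $A$ given by our proof is very large, so Theorem 5 establishes tractability rather than a practical running time. For well-spread data, methods such as [6] tolerate larger intersections. Finally, Theorem 7 restricts only rank methods. We do not know whether the exponent $2/3$ is optimal among all polynomial-time algorithms.

## Appendix

We use the following lower bound on binomial probabilities. For integers $m\ge1$ and $0\le j\le m$, and for $0<p<1$,
$$
\mathbb P\{\operatorname{Bin}(m,p)=j\}\ \ge\ \frac1{m+1}\exp\Big(-\frac{(j-mp)^2}{mp(1-p)}\Big).\tag{6}
$$
This follows from the type-class bound $(m+1)^{-1}e^{-m\,\mathrm{KL}(j/m\,\|\,p)}$ [18, Theorem 11.1.4] and the inequality $\mathrm{KL}(a\|p)\le(a-p)^2/(p(1-p))$.

### Proof of Lemma 1

If $\mathcal S_k\subseteq\mathcal F$, no point of $E_k$ contributes to $\rho(\mathcal F)$. Otherwise $\mathcal F\cap\mathcal S_k$ is a proper subspace of $\mathcal S_k$, and by irreducibility the points of $E_k$ outside $\mathcal F$ span $\mathcal S_k$. This proves the first statement.

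By innovation, $\mathcal S_k\subseteq\mathcal S_K$ if and only if $k\in K$. Hence $\rho(\mathcal S_K)=\mathcal S_{[N]\setminus K}$. The second identity in (3) follows because $\rho(\mathcal S_K)+\rho(\mathcal S_L)=\mathcal S_{[N]\setminus(K\cap L)}$. ∎

### Proof of Lemma 2

Assume the hypothesis of part 1 and let $W=E_k\setminus Y$. Since $W^c=E_k^c\cup(Y\cap E_k)$,
$$
\lambda(W)\le r_k+\operatorname{rk}(E_k^c)+\operatorname{rk}(Y\cap E_k)-r=y_k+\operatorname{rk}(Y\cap E_k).
$$
The set $Z\cup W$ is feasible for (RP), so $\lambda(Z\cup W)\ge\lambda(Z)$. By (1),
$$
\lambda(Z\cap W)\le\lambda(W)<\operatorname{rk}(X\cap E_k).\tag{7}
$$

Suppose that $\mathcal S_k\subseteq\langle Z^c\rangle$. The complement of $Z\cap W$ contains $Z^c$, so its span contains the points of $Z\cap W$ and therefore equals $\mathcal D$. This gives
$$
\lambda(Z\cap W)=\operatorname{rk}(Z\cap W)\ge\operatorname{rk}(X\cap E_k),
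$$
contradicting (7). Thus
$$
\mathcal S_k\not\subseteq\langle Z^c\rangle.\tag{8}
$$
In particular $E_k\setminus Z$ does not span $\mathcal S_k$. By irreducibility $E_k\cap Z$ does, which proves part 1.

Since $\lambda(Z)=\lambda(Z^c)$, the set $Z^c$ is optimal when $X$ and $Y$ are interchanged. Part 2 is (8) applied to that program. ∎

### Proof of Lemma 3

*The exchange step.* Each point of $B$ belongs to $B\setminus I_1$ or to $B\setminus I_2$, so $J\cap B=\emptyset$. The independent set $(B\setminus I_a)\cup J$ can be completed to a basis using $I_a$, and $|C_a|=|J|=:q$. The two resulting bases are $Q\cup C_2$ and $Q\cup C_1$. Hence $C_1$ and $C_2$ are disjoint bases of $\mathcal D/\langle Q\rangle$.

Let $\operatorname{rk}_a$ denote rank modulo $\langle B\setminus I_a\rangle$. The matroid intersection theorem [11] states that
$$
|J|=\min_{Z\subseteq E}\big(\operatorname{rk}_1(Z)+\operatorname{rk}_2(Z^c)\big).
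$$
Take a minimizing $Z$. Both inequalities $|J\cap Z|\le\operatorname{rk}_1(Z)$ and $|J\setminus Z|\le\operatorname{rk}_2(Z^c)$ must be equalities. Therefore
$$
\langle Z\rangle\subseteq\langle(B\setminus I_1)\cup J\rangle,\qquad
\langle Z^c\rangle\subseteq\langle(B\setminus I_2)\cup J\rangle .
$$

By irreducibility, $E_k\cap Z$ or $E_k\setminus Z$ spans $\mathcal S_k$. Thus $\mathcal S_k\subseteq\langle(B\setminus I_a)\cup J\rangle$ for some $a$. No point of $E_k$ can be used to complete this set to a basis, so $I_a\cap E_k\subseteq C_a$. This proves part 1, including when $J$ is empty and we take $C=\emptyset$. From now on assume $q\ge1$.

*The reweighting step.* Consider the potential
$$
\Psi=(\det\mathbf G)^2\Big/\prod_{i\in C}w_i .
$$
Doubling $w_i$ multiplies $\det\mathbf G$ by $1+H_{ii}<5/4$. Halving $w_i$ multiplies it by $1-H_{ii}/2<5/8$. In either case $\Psi$ is multiplied by less than $25/32$.

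Let $\mathbf V_a$ have columns $\mathbf v_i$, $i\in C_a$. The Cauchy–Binet formula gives $\det\mathbf G\ge(\det\mathbf V_a)^2\prod_{i\in C_a}w_i$ for $a=1,2$. Multiplying the two bounds yields
$$
\Psi\ge(\det\mathbf V_1)^2(\det\mathbf V_2)^2>0 .
$$
This lower bound and the initial value of $\Psi$ are rational numbers of polynomial bit length. The loop therefore stops after polynomially many updates, and the weights keep polynomial bit length.

*The linking step.* Put $P=C\cap E_k$ and $P'=C\setminus E_k$. Let $q_1$ and $q_2$ be the ranks of the vectors $\mathbf v_i$ indexed by $P$ and by $P'$.

Among the bases of $\mathcal D/\langle Q\rangle$ contained in $C$, one has $q_1$ points in $P$ and another has $q-q_2$ points in $P$. Adding $Q$ to either gives a basis of $\mathcal D$. By (2),
$$
q_1-(q-q_2)\le y_k.\tag{9}
$$

The principal submatrix $\mathbf H_{PP}$ has rank $q_1$ and eigenvalues in $[0,1]$. The range of $\mathbf H$ consists of the vectors $(\sqrt{w_i}\,\mathbf c^T\mathbf v_i)_{i\in C}$. Those that vanish on $P'$ form a space of dimension $q-q_2$, so $\mathbf H_{PP}$ has at least $q-q_2$ eigenvalues equal to 1. By (9), at most $y_k$ of its eigenvalues lie strictly between 0 and 1. Using $\mathbf H^2=\mathbf H$,
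$$
\sum_{i\in P,\ j\in P'}H_{ij}^2=\operatorname{tr}\big(\mathbf H_{PP}-(\mathbf H_{PP})^2\big)\le y_k/4 .
$$

After reweighting, $H_{ii}-H_{ii}^2\ge3/16$ for all $i\in C$. Counting the links chosen from either side, the expected number that cross $E_k$ is at most $2\cdot\frac{16}3\cdot\frac{y_k}4=8y_k/3$. ∎

### Proof of Lemma 4

Put $\bar y=\max\{y_k,1\}$. Suppose a round starts with $m$ representatives in $E_k$ and ends with $m'$. Let $c=|C\cap E_k|$, and let $\chi$ be the number of new links crossing $E_k$.

In the graph of new links, every component that meets $C$ lies in $C$ and has at least two points. At most $c/2$ of these components lie within $E_k$, and at most $\chi$ meet both $E_k$ and its complement. Hence
$$
m'\le(m-c)+c/2+\chi .
$$
By Lemma 3,
$$
\mathbb E\,c\ \ge\ \frac m2-\mathbb E\Big|\operatorname{Bin}(m,\tfrac12)-\frac m2\Big|\ \ge\ \frac{m-\sqrt m}2\ \ge\ \frac{m-1}4 .
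$$
Consequently $\mathbb E\,m'\le\frac78m+\frac18+\frac83y_k\le\frac78m+3\bar y$.

After $t$ rounds, the expected number of representatives in $E_k$ is therefore at most $(7/8)^tr_k+24\bar y$. The expected total number of links crossing $E_k$ is at most $3t\bar y$.

By induction, each component of the graph of all links contains exactly one representative. Consider the first point of a run of $E_k$. Either it is a root, and so a representative, or its predecessor lies in the same tree and outside $E_k$.

In the second case, the depth-first walk from the predecessor to this point enters $E_k$ along a crossing link. The walk uses each forest edge once in each direction, so different runs are charged to different links. The number of runs is thus at most the number of representatives in $E_k$ plus the number of crossing links. ∎

### Proof of Theorem 5

The case $N=1$ is immediate, so assume $N\ge2$. Suppose each pair of clusters is separated in one trial with probability at least $\pi$. By a union bound, $\pi^{-1}\ln(N^2/\delta)$ trials separate all pairs with probability at least $1-\delta$. Lemma 1 then shows that the output is correct. It therefore suffices to prove $\pi\ge M_2^{-O(\kappa)}$.

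Fix $k\ne l$ with $r_k\le r_l$.

If $r_k<10^6\kappa$, trial (a) draws a basis of $\mathcal S_k$ with probability at least $r^{-1}M_2^{-r_k}$. Then $\mathcal F=\mathcal S_k$, which separates the pair by innovation.

Otherwise let $s=\lfloor(r_k/\kappa)^{1/3}\rfloor\ge100$. Trial (b) is performed with this $s$ with probability $1/(4(r+1))$, and we condition on that event. Put $n_k=|B\cap E_k|$ and $n_l=|B\cap E_l|$. The definition of $\kappa$ and (2) give
$$
\begin{gathered}
s^3\le r_k\le8\kappa s^3,\qquad \max\{y_k,1\}\le r_k/s,\qquad y_l\le r_l/s,\\
n_k\ge0.99\,r_k,\qquad n_l\ge0.99\,r_l .
\end{gathered}\tag{10}
$$

*Step 1: Many blocks lie within $E_k$.* We have $(7/8)^{6\Lambda}\le2^{-\Lambda}\le1/s$ and $\Lambda\ge7$. By Lemma 4, the expected number of runs of $E_k$ is at most
$$
(25+18\Lambda)\,r_k/s\le22\Lambda r_k/s .
$$
By Markov's inequality, with probability at least $1/2$ there are at most $50\Lambda n_k/s$ runs. Fix such an order.

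Call a block *pure* if it has length $h$ and lies within $E_k$. Each run has at most $2(h-1)\le s/(100\Lambda)$ points outside pure blocks. So at most $n_k/2$ points of $B\cap E_k$ lie outside pure blocks, and the number $m$ of pure blocks satisfies
$$
mh\ge n_k/2,\qquad m\le r_k/h\le200\Lambda r_k/s .\tag{11}
$$

*Step 2: The other blocks.* Give sign $+1$ to the points of $X$ and $-1$ to the points of $Y$. Each sign has mean $8/s$. Let $U_l$ be the sum of the signs over $B\cap E_l$. Let $U_k$ be the sum over the points of $B\cap E_k$ outside pure blocks.

Blocks have at most $h\le s$ points, so $\operatorname{Var}U_k\le sn_k$ and $\operatorname{Var}U_l\le sn_l$. For $a\in\{k,l\}$, Chebyshev's inequality and (10) give
$$
\mathbb P\big\{|U_a-\mathbb E U_a|\ge4n_a/s\big\}\le\frac{s^3}{16n_a}<\frac18 .
$$
Since $\mathbb EU_l=8n_l/s$ and $\mathbb EU_k\le8n_k/s$, with probability at least $3/4$ we have
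$$
U_l>4n_l/s>y_l\qquad\text{and}\qquad U_k<12n_k/s .\tag{12}
$$

*Step 3: The pure blocks.* Their coins are independent of the event (12). Let $p=1/2+4/s$ and $j=\lfloor m(1/2-15/s)\rfloor$. Then $p(1-p)\ge1/5$ and $|j-mp|\le19m/s+1$. By (6), exactly $j$ pure blocks go to $X$ with probability at least
$$
\frac1{m+1}\exp\big(-3610\,m/s^2-10\big).\tag{13}
$$
By (10) and (11), $m/s^2\le1600\Lambda\kappa$. Since $\Lambda=O(\log M_2)$, the quantity (13) is at least $M_2^{-O(\kappa)}$.

*Step 4: Separation.* Suppose the events of Steps 2 and 3 both occur. The pure blocks contribute
$$
h(2j-m)\le-30mh/s\le-15n_k/s
$$
to the sum of the signs over $B\cap E_k$. Together with (12), this gives
$$
|Y\cap E_k|-|X\cap E_k|>3n_k/s>y_k,\qquad |X\cap E_l|-|Y\cap E_l|>y_l .
$$
Both $X$ and $Y$ lie in a basis, so these cardinalities are ranks. By Lemma 2, $\langle Z\rangle$ contains $\mathcal S_l$ and does not contain $\mathcal S_k$. Multiplying the probabilities above gives $\pi\ge M_2^{-O(\kappa)}$. ∎

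### Proof of Theorem 6

As before, we fix $k\ne l$ with $r_k\le r_l$ and bound the probability that one trial separates them.

*Case 1: $r_k\ge2y+2$.* Consider trial (c). For either cluster, the number $n$ of its points in $B$ is at least $r_k-y\ge y+2$. Apply (6) with $m=n$, $p=1/2$ and $j=\lceil(n+y+1)/2\rceil$. An imbalance larger than $y$ in a prescribed direction has probability at least $(n+1)^{-1}e^{-(y+2)^2/n}$.

The coins of the two clusters are independent. By Lemma 2, trial (c) separates the pair with probability at least
$$
(r+1)^{-2}\exp\Big(-\frac{2(y+2)^2}{r_k-y}\Big)\ \ge\ (r+1)^{-2}e^{-2(y+2)} .\tag{14}
$$

*Case 2: $r_k\le2y+1$.* We first show that, for every cluster $a$,
$$
|T\cap E_a|\le r_a^2\qquad\text{and}\qquad\langle T\cap E_a\rangle=\mathcal S_a .\tag{15}
$$
The first statement is a dimension count.

For the second, suppose a vector $\mathbf u$ is orthogonal to $T\cap E_a$ but not to $\mathcal S_a$. By innovation, some vector $\mathbf c$ is orthogonal to all the other clusters but not to $\mathcal S_a$. Then $\mathbf c^T\mathbf d_i\mathbf d_i^T\mathbf u=0$ for all $i\in T$. By maximality of $T$, this holds for all $i\in E$. So every point of $E_a$ is orthogonal to $\mathbf c$ or to $\mathbf u$, contradicting irreducibility.

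Now consider trial (d) with $s=y+2\le r+2$, and put $p=1/s$.

For cluster $k$, use (15) to fix $y_k+1$ independent points of $T\cap E_k$. Consider the event that they all lie in $Y'$ and that $X\cap E_k=\emptyset$. Since $(1-p)^{1/p}\ge1/4$ and $r_k^2\le4(y+1)(y+2)$, its probability is at least
$$
p^{y+1}(1-p)^{2r_k^2}\ \ge\ p^{y+1}\,4^{-8(y+1)} .
$$
On this event, Lemma 2 gives $\mathcal S_k\not\subseteq\langle Z\rangle$.

For cluster $l$, symmetry gives $\operatorname{rk}(X'\cap E_l)\ge\operatorname{rk}(Y'\cap E_l)$ with probability at least $1/2$. Given $X'\cap E_l$, (15) provides at most $y+1$ points of $T\cap E_l$ whose addition either raises its rank by $y+1$ or makes it span $\mathcal S_l$. These points all lie in $X''$ with probability at least $p^{y+1}$.

When both events occur, either $X\cap E_l$ spans $\mathcal S_l$ or part 1 of Lemma 2 applies. In both cases $\mathcal S_l\subseteq\langle Z\rangle$.

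The events for the two clusters involve disjoint sets of coins. With this value of $s$, the pair is therefore separated with probability at least
$$
\tfrac12\,(y+2)^{-2(y+1)}\,4^{-8(y+1)} .
$$
Choosing the trial and the value of $s$ costs a factor of at most $4(r+1)$. The union bound from the proof of Theorem 5 completes the proof. ∎

### Proof of Theorem 7

*Part 1.* In $\mathbb R^{2d-y}$, let $\mathcal S_1$ be spanned by the first $d$ coordinate vectors and $\mathcal S_2$ by the last $d$. We choose $2d$ points in each subspace so that any $a$ points of the first cluster together with any $b$ points of the second have rank
$$
\varphi(a,b)=\min\big\{\min(a,d)+\min(b,d),\ 2d-y\big\}.
$$

This is possible for the following reason. The value $\varphi(a,b)$ is an upper bound on the rank, and for any one subset it is attained by suitable coordinate vectors. Each of the $2^{4d}$ subsets therefore has a minor of size $\varphi(a,b)$ that is a non-zero polynomial in the coordinates, of degree at most $2d$. The product of these minors has degree at most $2d\cdot2^{4d}$, so it is non-zero at some integer point with $O(d)$-bit coordinates.

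Each cluster then consists of $2d$ points in general position in its subspace, so it is irreducible. Innovation holds because $y<d$. The family consists of all orderings of these $4d$ points.

Order the points uniformly at random. If $\varphi(a,b)\ne\min\{a+b,\,2d-y\}$, then one of $a,b$ exceeds $d$ and the other is less than $d-y$. Hence $|a-b|>y$. For a fixed query $Z$, Hoeffding's inequality for sampling without replacement [19] bounds the probability of this event by $2e^{-y^2/(8d)}$.

Fix the random choices of a method that makes at most $\nu$ queries. Run it for at most $\nu$ queries with the answers $\min\{|Z|,\,2d-y\}$. This determines a list of queries and at most one output partition, both independent of the ordering.

The true run differs from this one with probability at most $2\nu e^{-y^2/(8d)}$. A fixed partition is correct with probability at most $2/\binom{4d}{2d}\le1/35$. Averaging over the random choices of the method, success with probability $1/2$ requires
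$$
2\nu e^{-y^2/(8d)}+\tfrac1{35}\ge\tfrac12 ,
$$
which gives the stated bound.

*Part 2.* Run Algorithm 2 with trial (c) only, representing each subspace by a spanning subset of $E$. The basis $B$, the program (RP) and the map $\rho$ can all be computed with polynomially many rank queries.

Since $r_k-y\ge d/2$ for every $k$, the first expression in (14) shows that each pair is separated with probability at least $(r+1)^{-2}e^{-4(y+2)^2/d}$. The union bound over pairs gives the result. ∎
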